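\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A One-Sided Proof of Hardness for\\ Approximately Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Horel and Singer: if a function on $n$
elements is only known to be within relative error $\eps\geq n^{-1/2+\beta}$
of a monotone submodular function, then exponentially many value queries are
needed to beat the ratio $2/n^{\beta/2}$ under a cardinality constraint. The
proof has no case analysis, and its only tail estimate is one application of
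Markov's inequality, in which $\eps$ does not appear. It also proves more. The
query bound grows from $2^{\Omega(n^{\beta/2})}$ to $2^{\Omega(n^{\beta})}$,
and it holds for coverage functions, for which the original argument requires
$\eps\geq n^{-1/3+\beta}$.
\end{abstract}

\section{Introduction}

Given exact values of a monotone submodular function, the greedy algorithm
maximizes it under a cardinality constraint to within a factor
$1-1/e$~\cite{nwf}. Objectives which are learned, sketched or estimated by
sampling do not come with exact values. Horel and Singer~\cite{horel} showed
that even an error which vanishes polynomially with the size of the ground set
can rule out every constant-factor guarantee. This paper is about the proof of
that fact.

\paragraph{Approximate submodularity.} Let $N$ be a set of $n$ elements. A
function $f:2^N\to\R$ is \emph{submodular} when the marginal value
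$f(S\cup\{a\})-f(S)$ of an element $a\notin S$ never increases as $S$ grows,
\emph{monotone} when these marginal values are nonnegative, and
\emph{normalized} when $f(\emptyset)=0$. Following~\cite{horel}, we call $F$
\emph{$\eps$-approximately submodular} when some normalized monotone
submodular $f$, a \emph{representative} of $F$, satisfies
\[
    (1-\eps)f(S)\leq F(S)\leq(1+\eps)f(S),\qquad S\subseteq N.
\]

\paragraph{Optimization with value queries.} An algorithm is given $N$, $\eps$
and an integer $k$. It may ask for the values of $F$ on sets of any size,
adaptively and using randomness, and it must return a set $S$ with
$|S|\leq k$. The \emph{ratio} it achieves is $F(S)/\max_{|T|\leq k}F(T)$.

The main theorem of Horel and Singer~\cite[Theorem~3]{horel} is as follows. Let
$0<\beta<1/2$ and $\eps\geq n^{-1/2+\beta}$. Against every algorithm making
fewer than $2^{\Omega(n^{\beta/2})}$ queries, there are a cardinality
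constraint and an $\eps$-approximately submodular function on which the ratio
achieved is at most $2/n^{\beta/2}$ with probability at least
$1-2^{-\Omega(n^{\beta/2})}$. Most of their proof goes into showing that a
random function stays within a factor $1\pm\eps$ of a fixed one, on sets of
every size. This prompts the question:

\begin{center}
\emph{Does hardness at a small error level require sharp concentration?}
\end{center}

\subsection{Overview of the results}

It does not: a loose upper bound on a binomial variable suffices. For all
$k\leq n$ and $0<\eps<1$, we show that an algorithm making $q$ queries can be
held to a ratio of $6k/(\eps n)$, except with probability $(q+1)2^{-k^2/n}$
(Proposition~\ref{prop:main}). This has three consequences.
\begin{itemize}
    \item For \textbf{monotone submodular functions}, it gives the theorem
        above, with the same error level and the same ratio, and with
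        $n^{\beta}$ in place of $n^{\beta/2}$ in the exponents of both the
        query bound and the failure probability (Theorem~\ref{thm:msf}).
    \item For \textbf{coverage functions}, the same construction gives the
        same bounds (Theorem~\ref{thm:coverage}). This strengthens
        \cite[Theorem~4]{horel}, which uses a second construction and assumes
        $\eps\geq n^{-1/3+\beta}$.
    \item In terms of the \textbf{cardinality constraint}, no algorithm with
        polynomially many queries tolerates an error of $k^{-1+\gamma}$ for a
        fixed $\gamma>0$ (Proposition~\ref{prop:k}).
\end{itemize}
The whole proof of the main theorem is in Section~\ref{sec:msf}. It uses no
result from the works cited.

\subsection{Discussion and additional related work}

\paragraph{Two-sided vs one-sided estimates.} The proof in~\cite{horel} hides a
random set $H$ and uses the error to cover the \emph{deviation} of $|S\cap H|$
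from its mean. That calls for upper and lower tail bounds at relative accuracy
$\eps$, which are obtained through negative association. These bounds are too
weak on small sets, so the functions are truncated and then compared in four
cases. Here the error covers the \emph{entire} hidden term. We take a
high-probability upper bound $b$ on that term and add $b/\eps$ to the
objective. The lower tail becomes irrelevant, the upper tail may be off by a
constant factor, and one formula treats small and large sets alike. The theorem
leaves the choice of $k$ to the proof. We take $k$ of order $n^{(1+\beta)/2}$,
whereas \cite{horel} takes $k=n^{1-\beta/2}$.

\paragraph{Origin of the ingredients.} Besides~\cite{horel}, the closest work is
that of Hassidim and Singer~\cite[Theorem~6.1]{hassidim}, who prove a hardness
of $O(n^{-1/2+\delta})$ for constant $\eps$. Hard functions which are affine on
nonempty sets, with a large offset to mask small queries, appear there and in
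the coverage construction of~\cite{horel}. Our representatives have this form
as well. Singer and Vondr\'ak~\cite{sv} prove related bounds for convex
optimization with erroneous oracles. Taking the maximum of a hidden additive
function and a threshold depending only on $|S|$ is the device behind the
square-root lower bounds for fractionally subadditive functions of Mirrokni,
Schapira and Vondr\'ak~\cite{msv} and of Singer~\cite{budget}. Running the
algorithm on a fixed function and taking a union bound over its queries is
standard~\cite{msv,sf,horel}, and Lemma~\ref{lem:tail} is an instance of the
exponential moment method~\cite{chernoff}. Our contribution is the observation
that adding $1/\eps$ times the whole threshold, slope included, makes such a
maximum $\eps$-approximately submodular while losing only a factor $O(1/\eps)$
in the gap.

\section{Query-complexity lower bounds}

\paragraph{An overview of the argument.} We hide a random additive function
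$w^H$ below a known submodular threshold $b$. On any fixed set, $w^H$ is very
unlikely to exceed $b$, so queries to $\max(w^H,b)$ reveal nothing. On the
hidden optimum, $w^H$ is much larger than $b$. The maximum differs from the
additive function $w^H$ by at most $b$, and this becomes a relative error of at
most $\eps$ once $b/\eps$ is added to both.

\subsection{Monotone submodular functions}\label{sec:msf}

\paragraph{The hard functions.} Fix $1\leq k\leq n$ and $0<\eps<1$. For a tuple
$H=(h_1,\dots,h_k)\in N^k$, in which repetitions are allowed, let
\[
    w^H(S)=|\{i: h_i\in S\}|
    \qquad\text{and}\qquad
    b(S)=\frac{2k|S|}{n}+\frac{k^2}{n}\min(|S|,1).
\]
Both functions are normalized, monotone and submodular, because $w^H$ and $|S|$
are additive with nonnegative weights and $\min(|S|,1)$ has all three
properties. Define
\begin{equation}\label{eq:cons}
    f^H=\frac{b}{\eps}+w^H,\qquad
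    g=\frac{b}{\eps}+b,\qquad
    F^H=\frac{b}{\eps}+\max(w^H,b).
\end{equation}
As nonnegative combinations of $b$ and $w^H$, the functions $f^H$ and $g$ are
normalized, monotone and submodular too. The function $F^H$ is
$\eps$-approximately submodular, since
\begin{equation}\label{eq:approx}
    f^H\leq F^H\leq f^H+b\leq(1+\eps)f^H.
\end{equation}
Every feasible set $S$ has $b(S)\leq 3k^2/n$, while $w^H$ takes the value $k$
on the feasible set $\{h_1,\dots,h_k\}$. Hence, for every $H$,
\begin{equation}\label{eq:gap}
    \max_{|S|\leq k}g(S)\leq\Big(1+\frac1\eps\Big)\frac{3k^2}{n}
    \leq\frac{6k}{\eps n}\cdot k
    \leq\frac{6k}{\eps n}\max_{|S|\leq k}F^H(S).
\end{equation}

\paragraph{Indistinguishability.} It remains to see that $F^H$ and $g$ rarely
disagree on a given query.

\begin{lemma}\label{lem:tail}
    If $H$ is uniform in $N^k$, then
    $\P_H\big[F^H(S)\neq g(S)\big]\leq 2^{-k^2/n}$ for every $S\subseteq N$.
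\end{lemma}

\begin{proof}
    The two values differ exactly when $w^H(S)>b(S)$, which requires
    $S\neq\emptyset$. The $k$ events $h_i\in S$ are independent, each of
    probability $|S|/n$, so $\E\big[2^{w^H(S)}\big]=(1+|S|/n)^k$. By Markov's
    inequality and the bound $1+x\leq e^x\leq 2^{2x}$ for $x\geq0$,
    \[
        \P_H\big[w^H(S)>b(S)\big]
        \leq 2^{-b(S)}\Big(1+\frac{|S|}{n}\Big)^k
        \leq 2^{-b(S)+2k|S|/n}=2^{-k^2/n}.\qedhere
    \]
\end{proof}

\begin{proposition}\label{prop:main}
    Let $1\leq k\leq n$ and $0<\eps<1$. For every (possibly randomized)
    algorithm making at most $q$ queries, there is an $\eps$-approximately
    submodular function on which, under the cardinality constraint $k$, it
    achieves a ratio of at most $6k/(\eps n)$ with probability at least
    $1-(q+1)2^{-k^2/n}$.
\end{proposition}

\begin{proof}
    Fix the random bits of the algorithm and run it on $g$, which is a valid
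    input. Its queries and its output form a list of at most $q+1$ sets which
    does not depend on $H$. Now draw $H$ uniformly from $N^k$. By
    Lemma~\ref{lem:tail} and a union bound, $F^H$ agrees with $g$ on the whole
    list with probability at least $1-(q+1)2^{-k^2/n}$. In that event the run
    on $F^H$ receives the same answers, query by query, and returns the same
    set $S$. Since $F^H(S)=g(S)$, the ratio is at most $6k/(\eps n)$
    by~\eqref{eq:gap}.

    This probability bound holds for each choice of the random bits, hence
    over the bits and $H$ jointly. By averaging, it holds over the bits alone
    for some fixed $H$.
\end{proof}

\begin{theorem}\label{thm:msf}
    Let $0<\beta<1/2$, $\eps\geq n^{-1/2+\beta}$ and $n\geq 9$, and set
    $k=\lfloor n^{(1+\beta)/2}/3\rfloor$. For every (possibly randomized)
    algorithm making at most $2^{n^\beta/72}$ queries, there is an
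    $\eps$-approximately submodular function on which, under the cardinality
    constraint $k$, it achieves a ratio of at most $2/n^{\beta/2}$ with
    probability at least $1-2^{1-n^\beta/72}$.
\end{theorem}

\begin{proof}
    Increasing $\eps$ only enlarges the class of inputs, so we may assume
    $\eps=n^{-1/2+\beta}<1$. Since $n\geq9$, we have $n^{(1+\beta)/2}/3\geq1$,
    and rounding down loses at most a factor of two. Thus $1\leq k\leq n$ and
    \[
        \frac{6k}{\eps n}\leq\frac{2n^{(1+\beta)/2}}{n^{1/2+\beta}}
        =\frac{2}{n^{\beta/2}},
        \qquad
        \frac{k^2}{n}\geq\frac{n^\beta}{36}.
    \]
    Apply Proposition~\ref{prop:main} with $q+1\leq 2^{1+n^\beta/72}$.
\end{proof}

The condition $n\geq 9$ costs nothing: for smaller $n$ we have
$2/n^{\beta/2}>1$, and the bound on the ratio is trivial. As
$n^\beta\geq n^{\beta/2}$, Theorem~\ref{thm:msf} contains
\cite[Theorem~3]{horel}.\footnote{The informal overview in~\cite{horel} quotes
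a ratio of $O(1/n^\beta)$ for polynomially many queries, although the theorem
stated and proved there has $2/n^{\beta/2}$. For $q\leq n^c$ and
$\eps=n^{-1/2+\beta}$, Proposition~\ref{prop:main} with
$k=\lceil\sqrt{(c+1)n\log_2 n}\,\rceil$ and $n$ large gives a ratio of
$O(\sqrt{\log n}/n^\beta)$ with probability at least $1-2/n$. This is within a
factor $O(\sqrt{\log n})$ of the informal figure.}

\subsection{Coverage functions}

In a \emph{coverage function}, each $a\in N$ is a subset $U_a$ of a finite
universe and $f(S)=|\bigcup_{a\in S}U_a|$. Up to scaling and rounding, the
representatives in~\eqref{eq:cons} are already of this kind.

\begin{theorem}\label{thm:coverage}
    In Proposition~\ref{prop:main} and Theorem~\ref{thm:msf}, the hard function
    can be chosen to have a coverage function as a representative.
\end{theorem}

\begin{proof}
    It suffices to treat Proposition~\ref{prop:main}. Since $\eps<1$, there is
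    a rational $0<\eps'\leq\eps$ with $1+1/\eps'\leq2/\eps$. Use $\eps'$ in
    place of $\eps$ in~\eqref{eq:cons}. The conclusions of \eqref{eq:approx}
    and~\eqref{eq:gap} still hold with $\eps$, and Lemma~\ref{lem:tail} is
    unaffected.

    Let each $a\in N$ cover two points: a private point of weight
    $2k/(\eps'n)+w^H(\{a\})$, and a point of weight $k^2/(\eps'n)$ shared by
    all of $N$. The total weight covered by $S$ is $f^H(S)$. The function $g$
    has the same description with other rational weights. Multiply $g$ and all
    the $f^H$ and $F^H$ by a common denominator of these weights, and replace
    each point of integer weight $m$ by $m$ unweighted points. Now $g$ and
    every $f^H$ are coverage functions, and the proof of
    Proposition~\ref{prop:main} applies unchanged.
\end{proof}

\section{A limit on approximation algorithms}

The greedy algorithm achieves a ratio of $1-1/e-O(\delta)$ when
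$\eps=\delta/k$~\cite[Theorem~5]{horel}. It loses every constant guarantee at
$\eps=k^{-1+\gamma}$, even for additive
representatives~\cite[Proposition~6]{horel}. For coverage representatives, this
failure is shared by all algorithms making polynomially many queries.

\begin{proposition}\label{prop:k}
    Let $0<\gamma<1$, $k\geq2$, $\eps=k^{-1+\gamma}$ and
    $n=\lceil k^{2-\gamma/2}\rceil$. For every (possibly randomized) algorithm
    making at most $2^{k^{\gamma/2}/4}$ queries, there is an
    $\eps$-approximately submodular function with a coverage representative on
    which, under the cardinality constraint $k$, it achieves a ratio of at most
    $6/k^{\gamma/2}$ with probability at least $1-2^{1-k^{\gamma/2}/4}$.
\end{proposition}

\begin{proof}
    From $k\leq k^{2-\gamma/2}\leq n\leq2k^{2-\gamma/2}$ we get
    $6k/(\eps n)\leq6/k^{\gamma/2}$ and $k^2/n\geq k^{\gamma/2}/2$. Apply
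    Proposition~\ref{prop:main} in the form given by
    Theorem~\ref{thm:coverage}.
\end{proof}

\begin{thebibliography}{9}
\small

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum
of observations.
\emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{hassidim}
A.~Hassidim and Y.~Singer.
Submodular optimization under noise.
In \emph{COLT}, 2017. arXiv:1601.03095.

\bibitem{horel}
T.~Horel and Y.~Singer.
Maximization of approximately submodular functions.
In \emph{NIPS}, 2016. arXiv:2411.10949.

\bibitem{msv}
V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak.
Tight information-theoretic lower bounds for welfare maximization in
combinatorial auctions.
In \emph{EC}, 2008.

\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

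\bibitem{budget}
Y.~Singer.
Budget feasible mechanisms.
In \emph{FOCS}, 2010.

\bibitem{sv}
Y.~Singer and J.~Vondr\'ak.
Information-theoretic lower bounds for convex optimization with erroneous
oracles.
In \emph{NIPS}, 2015.

\bibitem{sf}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
\emph{SIAM Journal on Computing}, 40(6):1715--1737, 2011.

\end{thebibliography}

\end{document}
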